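\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Planted Locked Problems beyond the Kesten--Stigum Threshold:
A Tight Factor $2\ln K$ for Local and Low-Degree Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider planted locked occupation problems of large arity $K$, with a symmetric constraint, negative pair correlation and truncated Poisson degrees. Such problems were predicted to be easy once the average degree passes the Kesten--Stigum threshold $l_l$. For large even $K$ we construct a constraint on which local algorithms, bounded-depth circuits and polynomials of small linear degree stay at extensive distance from the solutions at all degrees from $l_l$ to $(2-\eps)\,l_l\ln K$. This factor is the largest possible. Above $(2+\eps)\,l_l\ln K$ a polynomial-time algorithm finds a solution for every constraint in the class.
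\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{PLANTED LOCKED PROBLEMS}{BEYOND THE KESTEN--STIGUM THRESHOLD}

A planted constraint satisfaction problem is generated by fixing an assignment and drawing random constraints that it satisfies. Each constraint leaks some information about the assignment. Anyone who uses such instances as benchmarks, or as candidate one-way functions, needs to know how many constraints can be drawn before the leak becomes exploitable.

Zdeborov\'a and Krzakala \cite{ZK} addressed this question for the {\it locked} problems of \cite{ZM}, where changing a single variable of a satisfied constraint always violates it. Using the cavity method, they placed the end of the hard region at the Kesten--Stigum degree $l_l$. There the uninformative fixed point of belief propagation (BP) becomes unstable, and they argued that the iterations then run all the way to the planted solution. They asked for an algorithm that provably finds solutions above $l_l$. It was later found, again by the cavity method, that BP can stop at a partially informative fixed point just above $l_l$ \cite{RSZ}. In $2$-in-$4$ SAT this happens in a window so narrow that earlier simulations had missed it.

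One could therefore still hope that $l_l$ is always close to the right answer. We show that, for several broad classes of algorithms, it can be wrong by an unbounded factor, and we determine this factor asymptotically.

The mechanism is as follows. At average degree $l$, pair correlations alone determine the variables up to an error rate of about $\exp(-l/2l_l)$. The locked property becomes useful when a typical constraint contains less than one error, that is, at error rate $1/K$. The two rates meet at $l=2l_l\ln K$. The difficulty is to build a $0/1$-valued constraint which offers nothing else in between, and to prove that it does not.

Sec.~\ref{sec:sum} lists the results and compares them with earlier work, and Sec.~\ref{sec:def} fixes the model. The constraint is built in Sec.~\ref{sec:con}. In Sec.~\ref{sec:hide} we show that it hides a fraction $1/K$ of the variables, and in Sec.~\ref{sec:hard} we deduce the lower bounds. Sec.~\ref{sec:alg} gives the matching algorithm and Sec.~\ref{sec:end} some open questions.

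\section{Main results and related works}
\label{sec:sum}

The results concern {\it admissible} constraints (Def.~\ref{def:adm}) on the planted truncated Poisson ensemble (Def.~\ref{def:ens}) with $N$ variables. We fix $0<\eps\le 1/10$ and take $K$ large in terms of $\eps$.

\begin{itemize}
\item[(i)] {\bf A lower bound up to $(2-\eps)\,l_l\ln K$:} For even $K$ we give an explicit admissible constraint with the following property (Theorem~\ref{thm:hard}). If $l_l\le l\le(2-\eps)l_l\ln K$, all solutions lie within distance $e^{-K}N$ of the planted one or its negation. Yet an algorithm that decides each variable after $N/K^{10}$ adaptive probes of the graph stays at distance $N/(3K)$ from all of them. So does a bounded-depth circuit of polynomial size, and a similar bound holds in mean square for polynomials of degree $N/K^8$. This remains true when a random fraction $1-K^{-\eps/4}$ of the planted values is given for free.

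\item[(ii)] {\bf A solver above $(2+\eps)\,l_l\ln K$:} For every admissible constraint and every $l\ge(2+\eps)l_l\ln K$, a polynomial-time algorithm finds an exact solution with high probability (Theorem~\ref{thm:alg}). Hence no constraint in the class can improve on the constant $2$ in (i).

\item[(iii)] {\bf Exact independence:} The bounds in (i) have a common source (Proposition~\ref{prop:hide}). After suitable side information is revealed, there remain $N/K$ variables each of which is exactly independent of any $N/K^8$ constraints.
\end{itemize}

\begin{table}[!ht]
\caption{The two sides of the threshold for large $K$. The first row refers to probing algorithms given the free planted values described in (i).}
\begin{center}
\begin{tabular}{|l||c|c|}\hline
 & $1\le l/l_l\le(2-\eps)\ln K$ & $l/l_l\ge(2+\eps)\ln K$\\
 & constraint of Sec.~\ref{sec:con} & any admissible constraint\\ \hline\hline
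best error rate & at least $1/(3K)$ & at most $K^{-1-\eps/4}$\\ \hline
finding a solution & impossible in the classes of (i) & polynomial time\\ \hline
\end{tabular}
\end{center}
\end{table}

The closest earlier work is that of Ricci-Tersenghi, Semerjian and Zdeborov\'a \cite{RSZ}. They call {\it hybrid-hard} a phase where partial recovery is easy and optimal recovery is not, and they predict such phases in symmetric occupation problems from an expansion around $l_l$. The notion is theirs. To our knowledge neither an unbounded width nor a sharp universal bound on the width was known.

Rigorous work near $l_l$ has mostly concerned detection and partial recovery. See \cite{LMR,SZ} for algorithms above the threshold, and \cite{GP,Kun,SoW} for information-theoretic and low-degree obstructions below it. Low-degree lower bounds for estimation were introduced in \cite{ScW}. In a dense model, \cite{MW} obtains such bounds for constant degree also where partial recovery is easy. We credit the techniques we borrow where they are used.

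The lower bounds in (i) are unconditional, but they apply only to the stated classes. We do not claim hardness for all polynomial-time algorithms, nor for BP run for an unrestricted time.

\section{Definitions and notations}
\label{sec:def}

Variables take values $\pm1$. An occupation constraint of arity $K$ is given by a nonzero vector $A\in\{0,1\}^{\{0,\dots,K\}}$. It is satisfied when the number $j$ of its entries equal to $+1$ has $A(j)=1$. Let $\mu$ be the uniform law on the satisfying {\it patterns} $(s_1,\dots,s_K)\in\{\pm1\}^K$, and let $\lambda=\E_\mu[s_1s_2]$.

\begin{definition}\label{def:adm}
The constraint is {\em admissible} if it is locked, $A(j)A(j+1)=0$, symmetric, $A(j)=A(K-j)$, and has $\lambda<0$. Its Kesten--Stigum degree is
\[ l_l=\frac1{(K-1)\lambda^2}. \]
\end{definition}

This $\lambda$ is the eigenvalue used in \cite{ZK}. There the formula gives the critical mean excess degree, which differs from the critical mean degree by an amount exponentially small in $K$. The condition $\lambda<0$ selects the symmetric constraints for which the prediction has content. If $\lambda=0$ then $l_l=\infty$. If $\lambda>0$, the symmetric BP fixed point is already unstable to a uniform magnetization at degree $1/((K-1)\lambda)\le l_l$. Since $\E_\mu(\sum_p s_p)^2=K+K(K-1)\lambda\ge0$, an admissible constraint has $|\lambda|\le1/(K-1)$ and $l_l\ge K-1$.

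\begin{definition}\label{def:ens}
Let $N$ be even and $M=lN/K$. Under $\Pb_0$, the assignment $\sigma\in\{\pm1\}^N$ is uniform subject to $\sum_i\sigma_i=0$, and the constraints $C_1,\dots,C_M$ are independent and uniform among the $K$-tuples of variables that $\sigma$ satisfies. Let $\mathcal L$ be the event that every variable occupies at least two of the $KM$ {\em slots}. The {\em planted ensemble} is $\Pb=\Pb_0(\,\cdot\mid\mathcal L)$.
\end{definition}

Under $\Pb_0$ one may first draw the patterns from $\mu$, and then fill each slot independently with a uniform variable of the required sign. Under $\Pb$, given the patterns, the degrees are truncated Poisson variables conditioned on their total in each sign class, and legs are matched to slots uniformly. This is a version of the truncated Poisson ensemble of \cite{ZK}. We allow double edges and ignore integer roundings.

\begin{definition}\label{def:hint}
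Choose uniformly a set $H_*$ containing $K^{-\eps/4}N/2$ variables of each sign. The {\em hint} consists of $H_*$ and of the values of $\sigma$ outside $H_*$.
\end{definition}

Throughout, $K\ge K_0(\eps)$ and $l\ge K$ are fixed while $N\to\infty$. Implicit constants depend only on $\eps$, and $o_K(1)$ tends to zero as $K\to\infty$. ``With high probability'' (w.h.p.) refers to $\Pb$. An event holds {\it overwhelmingly} if its complement has $\Pb_0$-probability at most $\exp(-N/l^{O(1)})$. We use the Chernoff, Hoeffding, Bernstein, bounded-difference and Gaussian concentration inequalities in their usual forms \cite{BLM}.

\begin{lemma}\label{lem:cond}
For large $N$ we have $\Pb_0(\mathcal L)\ge\exp(-Ne^{-l/2})$. In particular, an event that holds overwhelmingly holds w.h.p.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, overwhelmingly each sign class receives at least $0.45\,lN$ slots. Suppose instead that a class receives a Poisson number of slots with mean $0.4\,lN$. Its degrees are then independent with mean $0.8\,l$, and they are all at least two with probability at least $\exp(-Ne^{-0.6l})$. The Poisson number exceeds $0.45\,lN$ with probability $e^{-\Omega(lN)}$, which is negligible in comparison. Since additional slots only help, the claim follows.
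\end{proof}

\section{The constraint and its basic properties}
\label{sec:con}

Let $K$ be even, and put
\[
\gamma=\frac{\eps}{100},\quad r=\Big\lceil\frac{40}\gamma\Big\rceil,\quad \beta=\frac1{\ln^3K},\quad Z=\sqrt K\ln K,\quad G(z)=\frac7{20}e^{-2\beta z^2/K}.
\]
We want a $0/1$ sequence whose averages over short windows reproduce the Gaussian $G$ to very high accuracy. This is the problem solved by $\Sigma\Delta$ modulation in analog-to-digital conversion. The next lemma is due to Daubechies and DeVore \cite{DD}, and the proof we recall follows G\"unt\"urk \cite{Gun}. Write $\Delta w(j)=w(j)-w(j-1)$.

\begin{lemma}\label{lem:sd}
For any $y_0,y_1,\ldots\in[1/4,3/4]$ there are $q_0,q_1,\ldots\in\{0,1\}$ such that $(q_j-y_j)\one_{j\ge0}=\Delta^rw(j)$ on $\mathbb Z$, with $|w|$ bounded in terms of $r$ alone.
\end{lemma}
\begin{proof}
For an integer $R\ge2$ and $0\le i<r$, let $n_i=R^i$ and $d_i=\prod_{j\ne i}n_j/(n_j-n_i)$. Then $\sum_id_iP(n_i)=P(0)$ for all polynomials of degree less than $r$. Hence $1-\sum_id_iX^{n_i}$ is divisible by $(1-X)^r$. As $R\to\infty$, $d_0\to1$ and the other $d_i\to0$. Fix $R$ with $\sum_i|d_i|\le3/2$.

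Set $v_j=0$ for $j<0$. For $j\ge0$, let $q_j$ be a point of $\{0,1\}$ nearest to $y_j+\sum_id_iv_{j-n_i}$, and let $v_j$ be this number minus $q_j$. By induction the number lies in $[-1/2,3/2]$ and $|v_j|\le1/2$. The identity $y_j-q_j=v_j-\sum_id_iv_{j-n_i}$ gives the claim.
\end{proof}

Apply the lemma to $y_j=\max\{1/4,\,10G(10j+5)-3\}$. Define $A(K/2+z)=\alpha(z)$, where
\begin{equation}\label{eq:A}
\alpha(z)=\begin{cases}1& |z|\le Z,\ z\equiv0,3,7 \pmod{10},\\ q_j&|z|=10j+5\le Z,\\0&\text{otherwise.}\end{cases}
\end{equation}
This constraint is symmetric and locked, with $A(0)=A(K)=0$. It allows $z=0,3,7$, so it implies no congruence to which Gaussian elimination could be applied. We write $b=\alpha/G$, and $\chi_T(x)=\prod_{p\in T}x_p$.

\begin{lemma}\label{lem:flat}
Let $K^{5\gamma}\le k\le K$, let $x$ be uniform on $\{\pm1\}^k$, and let $z=z_0+\frac12\sum_px_p$ be integer-valued. Let $|T|\le21$.
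\begin{itemize}
\item[(a)] If $|z|\le Z$ for all $x$, then $|\E[(b(z)-1)\chi_T]|\le K^{-90}$.
\item[(b)] If $k=K$ and $z_0=0$, then $|\E[(\alpha(z)-G(z))\chi_T]|\le K^{-90}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\rho(\pm(10j+5))=q_j-y_j$, and $\rho=0$ elsewhere. On $|z|\le Z$ we have $10G-3\ge1/4$, so there
\[
\alpha-G=\big(\one_{z\equiv0,3,7}-3\cdot\one_{z\equiv5}+\rho\big)+G\,\big(10\cdot\one_{z\equiv5}-1\big)=\Delta^rw_1+G\,\Delta^rw_2
\]
with $w_1,w_2=O(1)$. For the periodic terms this holds because $\Delta$ is invertible on $10$-periodic sequences of mean zero. For $\rho$ it follows from Lemma~\ref{lem:sd} on each half-line, since $1-X$ divides $1-X^{10}$.

Given $(x_p)_{p\in T}$, the variable $z$ has a shifted binomial law $\nu$. For $j\le r$ we have $\|\Delta^j\nu\|_1=O(k^{-j/2})$, as one sees by writing $\nu$ as a convolution of $j$ binomials and putting one difference on each. Also $|\Delta^jG|=O(K^{-j/2})$ everywhere, and the same holds for $1/G$ on $|z|\le2Z$. Summation by parts and the Leibniz rule bound both expectations by $O(k^{-r/2})=O(K^{-100})$. In (b) the range $|z|>Z$ adds only $O(e^{-\ln^2K})$.
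\end{proof}

We have $G(z)=\frac7{20}\E e^{2\mathrm i\xi z}$ for a centered Gaussian $\xi$ of variance $\beta/K$. In the setting of (b) this gives
\begin{align*}
\E\,G(z)&=\tfrac7{20}\,\E\cos^K\xi=\tfrac7{20}(1+O(\beta)),\\
\E[G(z)x_1x_2]&=-\tfrac7{20}\,\E[\sin^2\xi\cos^{K-2}\xi]=-\tfrac7{20}\tfrac\beta K(1+O(\beta)).
\end{align*}
So at least a third of all patterns are satisfying, the constraint is admissible, and
\begin{equation}\label{eq:lam}
\lambda=-(1+o_K(1))\,\beta/K,\qquad l_l=(1+o_K(1))\,K/\beta^2 .
\end{equation}
Until the end of Sec.~\ref{sec:hard} we use this constraint and assume
\begin{equation}\label{eq:range}
1\le m:=l/l_l\le(2-\eps)\ln K .
\end{equation}
In particular $\frac12K\ln^6K\le l\le3K\ln^7K$.

\begin{lemma}\label{lem:sol}
W.h.p.\ every solution is within Hamming distance $e^{-K}N$ of $\pm\sigma$.
\end{lemma}
\begin{proof}
Work under $\Pb_0$. Let $\tilde\sigma$ be at distance $dN$ from the nearer of $\pm\sigma$, which by symmetry we take to be $\sigma$. Put $d_0=1/(100K)$.

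If $e^{-K}\le d\le d_0$, a constraint contains exactly one changed slot with probability at least $Kd-2K^2d^2\ge Kd/2$, and it is then violated. The expected number of solutions at this distance is at most $(e/d)^{dN}e^{-ldN/2}\le\exp(-le^{-K}N/4)$. Summed over $d$, this is $o(\Pb_0(\mathcal L))$.

For $d>d_0$ it suffices to show that a constraint is violated with probability at least $1/1600$, because $2^N(1-1/1600)^M\le e^{-N}$. If $\tilde\sigma$ is within $d_0N$ of a constant assignment, this follows from $A(0)=A(K)=0$. Otherwise one sign class of $\sigma$ contains two sets of size $d_0N/2$ on which $\tilde\sigma$ equals $+1$ and $-1$ respectively. A uniform $K$-tuple has exactly one slot in their union with probability at least $1/200$. Given this, its number of $\sigma$-positive slots is within total variation $o_K(1)$ of a fair binomial, so $\sigma$ satisfies it with probability at least $1/4$. The special slot is equally likely to lie in either set, and $\tilde\sigma$ violates the locked constraint in at least one of the two cases.
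\end{proof}

Lemma~\ref{lem:flat} says that $b$ has very small low-order Fourier coefficients. We need to make them vanish exactly while respecting the zeros of $b$.

\begin{lemma}\label{lem:exact}
Let $K^{5\gamma}\le k,k'\le K$. For $x\in\{\pm1\}^k$ and $\tau\in\{\pm1\}^{k'}$, suppose that $z=z_0+\frac12(\sum x_p+\sum\tau_p)$ is always an integer in $[-Z,Z]$. There is a function $F(x,\tau)$ with $|F-b(z)|\le K^{-30}b(z)$ such that, for uniform averages,
\begin{equation}\label{eq:F}
\E_\tau F=1\ \text{ for all }x,\qquad \E_x[(F-1)\chi_T(x)]=0\ \text{ for all }\tau\text{ and }|T|\le21 .
\end{equation}
\end{lemma}
\begin{proof}
Let $X$ and $Y$ count the positive entries of $x$ and $\tau$, so that $z=z_1+X+Y$. Put $F_0=b(z)/\E_\tau b(z)$. By Lemma~\ref{lem:flat} the denominator is within $K^{-90}$ of $1$.

Consider polynomials $P$ of degree at most $21$, with the maximum norm on $\{0,\dots,k\}$, and the linear functionals $D_Y(P)=\E_x[(F_0-1)P(X)]$. The function $P(X)$ is a combination of at most $K^{21}$ characters with coefficients at most $\|P\|$. Lemma~\ref{lem:flat} thus gives $\|D_Y\|\le K^{-68}$. Moreover $\E_YD_Y=0$.

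Every functional $\Lambda$ can be represented on any residue class $c$ modulo $10$. Take the $22$ integers $X_n\equiv c$ nearest to $k/2$ and their Lagrange polynomials $L_n$. Set $\psi_c[\Lambda](X_n)=\Lambda(L_n)/\Pr(X=X_n)$, and $\psi_c[\Lambda]=0$ elsewhere. This is linear in $\Lambda$ and satisfies $\E_x[\psi_c[\Lambda]P]=\Lambda(P)$. Since $\|L_n\|\le K^{21}$ and $\Pr(X=X_n)\ge1/K$, we have $|\psi_c[\Lambda]|\le K^{22}\|\Lambda\|$.

For $j\in\mathbb Z_{10}$ let $p_j=\Pr(Y\equiv j)\ge1/20$ and $D^j=\E[D_Y\one_{Y\equiv j}]$. Define $\Theta^0=0$ and $\Theta^{j+3}=\Theta^j-D^j$. This is consistent, because $3$ generates $\mathbb Z_{10}$ and $\sum_jD^j=0$. For $Y\equiv j$ put
\[
R(X,Y)=\psi_{-z_1-j}[D_Y-\Theta^j/p_j](X)+\psi_{3-z_1-j}[\Theta^j/p_j](X).
\]
Then $\E_x[RP]=D_Y(P)$. For $X\equiv c=-z_1-j$ we have $\E_YR=\psi_c[D^j-\Theta^j+\Theta^{j+3}](X)=0$. Finally $R=O(K^{-46})$, and $R$ vanishes unless $z\equiv0$ or $3$, where $b\ge1$. Since $\E[\chi_T\mid X]$ is a polynomial of degree $|T|$, the function $F=F_0-R$ has all the required properties.
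\end{proof}

\section{Hiding a fraction $1/K$ of the variables}
\label{sec:hide}

Put $\delta=K^{-8}$.

\begin{proposition}\label{prop:hide}
Under (\ref{eq:range}), the planted ensemble can be extended by side information $W$, which includes the hint and determines a set $H$ of variables, so that:
\begin{itemize}
\item[(a)] W.h.p.\ $|H|\ge N/K$.
\item[(b)] Given $W$, each constraint $C_a$ is a known function of a string of bits $\tau_a$, its {\em label}. Each slot depends on at most one bit. The set of slots occupied by a given variable depends on at most $2l$ labels.
\item[(c)] Given $W$, for any set $I\subset H$ with $|I|\le2$ and any set $S$ of at most $\delta N$ constraints, the values $(\sigma_i)_{i\in I}$ and the bits of $(\tau_a)_{a\in S}$ are independent and uniform.
\end{itemize}
\end{proposition}

The proof occupies this section. We work under $\Pb_0$ and reveal information in four steps, keeping exact track of the conditional law of what is unknown. We write $2z_a$ for the sum of the planted values in $C_a$, and set
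\[
\eta=K^{-1+20\gamma}e^{m/2}\le K^{-30\gamma},\qquad u=K^{17\gamma},\qquad t=\gamma\ln K,\qquad \omega=K^{-30}.
\]

\subsection{Variables with a weak field}

Choose uniformly $H_0\subset H_*$ with $\eta N/2$ variables of each sign. In each constraint, call {\it tuning slots} the first $u$ slots occupied by variables outside $H_0$, or all such slots if there are fewer. The other slots are {\it ordinary}. For each tuning slot draw a decoy, uniform among the variables outside $H_0$ whose sign is opposite to that of the occupant. The occupant and the decoy are the two {\it candidates} of the slot.

Reveal $H_*$, $H_0$, the values outside $H_0$, the positions and occupants of the ordinary slots, and the unordered pair of candidates of each tuning slot. The unknowns are the values on $H_0$, which sum to zero, and the signs of the occupants of the tuning slots, which we call {\it tuning bits}. All consistent outcomes are equally likely, so the conditional law of the unknowns is proportional to
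\begin{equation}\label{eq:law1}
\prod_a\alpha(z_a)=\prod_aG(z_a)\prod_ab(z_a).
\end{equation}

A variable {\it appears} in a slot if it is its ordinary occupant or one of its candidates. It is {\it regular} if it occupies at least two ordinary slots and appears in at most $2l$ slots. For $i\in H_0$ define the true field and its known part,
\[
f_i=-\frac\beta K\sum_{a\ni i}(2z_a-\sigma_i),\qquad g_i=-\frac\beta K\sum_{a\ni i}o_a ,
\]
where $o_a$ is the sum of the values in the ordinary slots of $a$ occupied outside $H_0$. Let $H_1$ be the set of regular $i\in H_0$ with $|g_i|\le t$. This set is determined by what has been revealed.

Call a constraint {\it typical} if the variables appearing in it are regular and distinct, it has $u$ tuning slots, it contains between $K^{17\gamma}$ and $K^{23\gamma}$ variables of $H_1$, and $|z_a|\le Z/2$.

\begin{lemma}\label{lem:local}
Overwhelmingly, all but $\omega N$ constraints are typical, and all but $\omega N$ variables of $H_1$ have $|f_i|\le2t$. Moreover, the sizes of the two sign classes of $H_1$ differ by at most $\omega N$ and lie between $N/K$ and $K^{-1+22\gamma}N$.
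\end{lemma}
\begin{proof}
Fix $\sigma$ and $H_0$. Replacing one constraint and its decoys affects $O(K)$ variables. A variable whose status changes is regular before or after the change, and so appears in $O(l)$ slots. Every count in the statement therefore has bounded differences $O(Kl)$, and it suffices to estimate expectations as $N\to\infty$.

For $i\in H_0$, the law of $\sigma_ig_i$ converges to that of a sum $\Sigma$ of a Poisson$(l)$ number of independent copies of
\[ Y=-\frac\beta K\,s_1\sum_{p\in R}s_p . \]
Here $s\sim\mu$, and $R\subset\{2,\dots,K\}$ is independent of $s$ and misses on average at most $\eta K+u$ elements. We have $|Y|\le\beta$. By (\ref{eq:lam}), both $l\,\E Y$ and $l\,\E Y^2$ equal $(1+o_K(1))m$. Hence
\[ \ln\E e^{-\Sigma}=l\,\E(e^{-Y}-1)=-(1+o_K(1))\,m/2 . \]
Under the law tilted by $e^{-\Sigma}$, the mean of $\Sigma$ is $l\,\E[Ye^{-Y}]=o_K(1)m$ and its variance is $O(m)$. As $m\le2\ln K$, the tilted probability of $|\Sigma|\le t-1$ is at least $1/2$. Undoing the tilt gives
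\[
e^{-m/2}K^{-\gamma-o_K(1)}\le\Pr(|\Sigma|\le t-1)\le\Pr(|\Sigma|\le t+1)\le e^{-m/2}K^{\gamma+o_K(1)} .
\]
A variable is irregular with probability $e^{-\Omega(K)}$. By the choice of $\eta$, the expected fraction of each sign class that lies in $H_1$ is between $K^{-1+18\gamma}$ and $K^{-1+22\gamma}$. By symmetry it is the same for both classes.

The slots of a constraint fall in $H_0$ independently with probability $\eta$. Given the constraint, its own contribution to each $g_i$ is at most $1$, and the contributions of the other constraints to different variables are asymptotically independent. Its number of variables in $H_1$ thus lies stochastically between binomials of means $K^{18\gamma}$ and $K^{22\gamma}$. Also $\Pr(|z_a|>Z/2)\le6e^{-\ln^2K/2}$, since $\mu$ is at most three times the uniform law. So a constraint is atypical with probability smaller than any fixed power of $1/K$.

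Finally, $\sigma_i(f_i-g_i)$ converges to a sum $\Sigma'$ of the same form, with $R$ replaced by its complement in $\{2,\dots,K\}$. Its terms satisfy $|Y'|\le\beta$ and $l|\E Y'|+l\,\E Y'^2\le K^{-20\gamma}$. Hence $\E e^{\pm\Sigma'\ln K}\le2$ and $\Pr(|\Sigma'|>t)\le4K^{-\gamma\ln K}$.
\end{proof}

\subsection{Pairing}

Choose uniformly a maximum matching between the positive and the negative variables of $H_1$. Reveal it as a set of unordered pairs, together with the values of all unmatched variables. Each pair carries one unknown {\it pair bit}, the value of its smaller variable. We call the unknown pair and tuning bits {\it free}.

Flipping a pair bit changes neither the sum of the values nor the number of maximum matchings. The free bits therefore have the law (\ref{eq:law1}), now on a full cube. This form is preserved when we reveal a set of bits selected from known information.

To {\it expose} a constraint means to reveal its tuning bits and the bits of all pairs that it meets. Expose each constraint in which an irregular or repeated variable appears, each one with more than $K^{23\gamma}$ variables of $H_1$, and each one containing both members of a pair. The degrees of all irregular variables are now known, so {\it the event $\mathcal L$ is determined by the revealed information}.

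The matching is a uniform injection of the smaller class of $H_1$ into the larger one, which has size at least $N/K$. A variable of $H_1$ has at most $2lK$ neighbors. The probability that $j=\omega N$ variables of the smaller class are matched to neighbors is thus at most $\binom Nj(4lK^2/N)^j$. So overwhelmingly at most $(2l+1)\omega N\le K^{-28}N$ constraints have been exposed.

Let $B_{ij}$ be the number of triples $(a,p,q)$ with $p\ne q$, $C_a(p)=i$ and $C_a(q)=j$. Write $B(U,V)=\sum_{i\in U,j\in V}B_{ij}$. The next lemma passes from discrepancy to a spectral bound, in the spirit of \cite{FKS,BL}.

\begin{lemma}\label{lem:spec}
Overwhelmingly, we can reveal at most $\omega N$ more pair bits, selected from known information, so that $|v^TBv|\le K^{0.92}\|v\|^2$ for every zero-sum vector $v$ supported on the variables of the free pairs.
\end{lemma}
\begin{proof}
Fix $\sigma$ and sets $U,V$ of size at most $2K^{-1+22\gamma}N$. Let $n=\max(|U|,|V|,\omega N)$. Then
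\[
\E B(U,V)=\frac{l(K-1)}N\Big(|U||V|+\lambda\sum_{i\in U}\sigma_i\sum_{j\in V}\sigma_j\Big)\le K^{1.03}n,
\]
and the term with $\lambda$ is at most $K^{0.03}n$ in absolute value. Drop the constraints with more than $K^{23\gamma}$ slots in $U\cup V$. By Chernoff's bound this changes the mean by at most $MK^2\exp(-K^{23\gamma})\le n$. What remains is a sum of independent terms in $[0,K^{0.05}]$. By Bernstein's inequality it deviates from its mean by $K^{0.7}n/2$ with probability $\exp(-\Omega(K^{0.3}n))$. There are only $e^{O(n\ln K)}$ choices of $U,V$ for each $n$.

Let $H_2$ be the set of variables of free pairs. For subsets of $H_2$ no constraint is dropped. Thus, with $B'=B-l(K-1)\one\one^T/N$, overwhelmingly
\begin{equation}\label{eq:disc}
|B'(U,V)|\le K^{0.7}\max(|U|,|V|,\omega N)\qquad\text{for all }U,V\subset H_2 .
\end{equation}
As long as there are $U,V\subset H_2$ of size at most $\omega N$ with $B(U,V)>K^{0.8}\max(|U|,|V|)$, delete $U\cup V$ from $H_2$. If the deleted set $R$ reached a size in $[\omega N,3\omega N]$, we would have $B(R,R)\ge K^{0.8}|R|/2$, contradicting (\ref{eq:disc}). Reveal the pairs that meet $R$. On the remaining variables,
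\[
|B'(U,V)|\le K^{0.8}(|U|+|V|),\qquad |B'(U,V)|\le K^{1.03}\min(|U|,|V|).
\]
The second bound holds because the absolute row sums of $B'$ on $H_2$ are at most $4lK^{23\gamma}$.

For nonnegative $v,w$, write $v^TB'w=\int_0^\infty\!\!\int_0^\infty B'(\{v>y\},\{w>y'\})\,dy\,dy'$. Use the first bound where $1/Q\le y/y'\le Q$ and the second elsewhere, with $Q=K^{0.115}$. Since $\int y\,|\{v>y\}|\,dy=\|v\|^2/2$, this gives $|v^TB'w|\le K^{0.915}(\|v\|^2+\|w\|^2)$. Split a general $v$ into its positive and negative parts, and note that $v^TB'v=v^TBv$ when $v$ sums to zero.
\end{proof}

\subsection{Removing the Gaussian factor}

Let $x$ be the vector of free bits. Each $2z_a$ equals a known constant plus $\sum_j\epsilon_{aj}x_j$, with $\epsilon_{aj}\in\{0,\pm1\}$. Therefore
\[
\prod_aG(z_a)\propto\exp\big(c\cdot x+\tfrac12x^TJx\big),\qquad J_{jj'}=-\frac\beta K\sum_a\epsilon_{aj}\epsilon_{aj'}\ \ (j\ne j'),\qquad J_{jj}=0,
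\]
with known $c$ and $J$. The block of $J$ between pair bits has norm at most $2K^{-0.08}$ by Lemma~\ref{lem:spec}. The block between tuning bits has norm at most $u/K$. The mixed block has absolute row and column sums at most $4lu/K$ and $K^{23\gamma}/K$, so its norm is at most their geometric mean, which is $o_K(1)$. Thus overwhelmingly $\|J\|\le1/2$. If this fails we {\it give up}, which means revealing everything and setting $H=\emptyset$.

We now apply a Hubbard--Stratonovich transformation, as in \cite{BB}. Draw a centered Gaussian vector $\xi$ with covariance $\mathrm{Id}+J$, and reveal
\[ h=c+(\mathrm{Id}+J)x+\xi . \]
As a function of $x$, the density of $h$ is proportional to $\exp((h-c)\cdot x-\frac12x^TJx)$. The law of $x$ thus becomes proportional to $e^{h\cdot x}\prod_ab(z_a)$.

Next we use the erasure decomposition familiar from coding theory \cite{RU}. Independently keep each bit $j$ free with probability $\exp(-h_jx_j-|h_j|)$, and reveal it otherwise. This cancels the factor $e^{h_jx_j}$ for the bits that stay free, whose law is now proportional to $\prod_ab(z_a)$.

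Call a constraint {\it good} if it has at least $K^{5\gamma}$ free bits of each of the two kinds, and $|z_a|\le Z$ for all values of the free bits.

\begin{lemma}\label{lem:good}
Overwhelmingly, all but $K^{-20}N$ constraints are good.
\end{lemma}
\begin{proof}
The quantity $(c+Jx)_j$ equals $f_i-f_{i'}$ for the bit of a pair $i<i'$. It is at most $\beta$ in absolute value for a tuning bit. The Euclidean distance from $\xi$ to the cube $\{\|y\|_\infty\le t/2\}$ is a $2$-Lipschitz function of a standard Gaussian vector, with mean square $O(lNe^{-t^2/12})$. Overwhelmingly its square is at most $\omega N$, and then at most $\omega N$ bits have $|\xi_j|>t$.

Discard the atypical constraints. Discard also those that meet an unmatched variable of $H_1$, a bit revealed before $h$, a pair with a member having $|f_i|>2t$, or a bit with $|\xi_j|>t$. There are $O(K^{-27}N)$ such objects and each meets at most $4l$ constraints. So at most $K^{-24}N$ constraints are discarded.

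Every other constraint has $|z_a|\le Z/2+u+K^{23\gamma}\le Z$ for all values of the bits. Before the erasure step it has at least $K^{17\gamma}$ bits of each kind, all with $|h_j|\le5t+1$. They stay free independently, each with probability at least $e^{-2}K^{-10\gamma}$. The constraint is therefore good except with probability $\exp(-K^{6\gamma})$. Bounded differences in the erasure choices complete the proof.
\end{proof}

\subsection{Exact independence}

For a good constraint $a$, let $F_a$ be given by Lemma~\ref{lem:exact}, with its free pair bits as $x$ and its free tuning bits as $\tau$. Independently {\it mark} it with probability
\[ 1-\frac{F_a}{(1+K^{-30})\,b(z_a)}\in[0,2K^{-30}], \]
evaluated at the true bits, and reveal the marks. For an unmarked good constraint this replaces the factor $b(z_a)$ by a constant times $F_a$. Let $S_0$ be the set of constraints that are marked or not good. Overwhelmingly $|S_0|\le\delta N$, and otherwise we give up.

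We finish with the closure and peeling argument used for resilient predicates on expanders \cite{BGMT,AL,KMOW}. Let $\partial a$ be the set of pair bits of $a$ that are free at this point, and put
\[ \mathrm{sh}(S)=\sum_{a\in S}|\partial a|-\Big|\bigcup_{a\in S}\partial a\Big| . \]

\begin{lemma}\label{lem:sparse}
Overwhelmingly, $\mathrm{sh}(S)<5|S|$ whenever $2\delta N\le|S|\le3\delta N$.
\end{lemma}
\begin{proof}
Let $|S|=n$ and $\mathrm{sh}(S)\ge5n$. Then either $2n$ slots of $S$ repeat the occupant of an earlier slot of $S$, or the variables of $S$ contain $2n$ pairs of the matching. The first event has probability at most $\binom{Kn}{2n}(2Kn/N)^{2n}$. Given an outcome of the first step that satisfies Lemma~\ref{lem:local}, the second has probability at most $\binom{Kn}{2n}(K^2n/N)^{2n}$. Multiplying by $\binom Mn\le(eKN/n)^n$ gives at most $2(e^3K^7n/N)^n\le2(3e^3/K)^n$.
\end{proof}

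\begin{proof}[of Proposition~\ref{prop:hide}]
Start from $S^*=S_0$. While there is a nonempty set $S$ disjoint from $S^*$, with $|S|\le\delta N$ and $\mathrm{sh}(S^*\cup S)-\mathrm{sh}(S^*)\ge10|S|$, add it to $S^*$. Give up if $|S^*|$ exceeds $2\delta N$. At that moment we would have $|S^*|\le3\delta N$ and $\mathrm{sh}(S^*)\ge10(|S^*|-\delta N)\ge5|S^*|$, so overwhelmingly this does not happen.

Expose all constraints of $S^*$. Let $W$ be everything revealed, let $\tau_a$ be the free tuning bits of $a$, and let $H$ contain the smaller variable of each free pair.

Part (b) holds because irregular variables appear only in exposed constraints. For (a), note that the good constraints contained at least $(M/2)K^{5\gamma}/(4l)=K^{5\gamma}N/(8K)$ distinct free pair bits. The last exposure reveals at most $2\delta NK$ of them.

For (c), the law of the free bits given $W$ is proportional to $\prod_{a\notin S^*}F_a$. By the first identity in (\ref{eq:F}), the pair bits are uniform, and given them the labels are independent with densities $F_a$. We may assume that $S$ is disjoint from $S^*$. We must show that $\prod_{a\in S}F_a$ averages to $1$ over the free pair bits other than those of $I$.

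Call an incidence $j\in\partial a$, with $a\in S$, {\it shared} if $j$ also belongs to another constraint of $S^*\cup S$. The number of shared incidences is at most $2(\mathrm{sh}(S^*\cup S)-\mathrm{sh}(S^*))<20|S|$. Some $a\in S$ therefore has at most $19$ of them. All but at most $21$ bits of $\partial a$ are then averaged over and occur in no other factor. By the second identity in (\ref{eq:F}), averaging over them turns $F_a$ into $1$. Remove $a$ from $S$ and repeat.

Finally, $\mathcal L$ is determined by $W$, so the conditional laws given $W$ are the same under $\Pb$ and $\Pb_0$. Part (a) transfers to $\Pb$ by Lemma~\ref{lem:cond}.
\end{proof}

\section{Average computational hardness}
\label{sec:hard}

A {\it probe} returns the list of neighbors of a chosen variable or constraint. A {\it $q$-probe algorithm} computes each coordinate of its output in $\{\pm1\}^N$ separately, from the hint, shared random bits and at most $q$ adaptive probes. Its running time is unrestricted. A {\it function of degree $D$} is a sum of terms, each depending on the hint and on at most $D$ constraints. This includes all polynomials of degree $D$ in the entries of the adjacency matrix.

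\begin{theorem}\label{thm:hard}
Let $0<\eps\le1/10$ and let $K\ge K_0(\eps)$ be even. Consider the planted ensemble of the admissible constraint (\ref{eq:A}), with $l_l\le l\le(2-\eps)\,l_l\ln K$. W.h.p.\ all solutions are within distance $e^{-K}N$ of $\pm\sigma$, and the following hold.
\begin{itemize}
\item[(a)] The output of any $(N/K^{10})$-probe algorithm is w.h.p.\ at distance at least $N/(3K)$ from every solution.
\item[(b)] The same is true of any AND/OR/NOT circuit of bounded depth, unbounded fan-in and polynomial size that reads the hint and the list of constraints.
\item[(c)] Let $y_1,\dots,y_N$ be real functions of degree $N/K^8$, and let $\tilde\sigma$ be any choice of a solution with $\tilde\sigma\cdot\sigma\ge0$. Then $\E\|y-\tilde\sigma\|^2\ge N/(2K)$ for large $N$.
\end{itemize}
\end{theorem}

For (b) we need the following result.

\begin{theorem}[Braverman \cite{Bra}]\label{thm:bra}
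Consider an AND/OR/NOT circuit of size $s$ and depth $d$. If its input bits are uniform and $D$-wise independent, with $D\ge(\ln(s/\zeta))^{O(d^2)}$, then its acceptance probability is within $\zeta$ of that under fully independent inputs.
\end{theorem}

\begin{proof}[of Theorem~\ref{thm:hard}]
The first assertion is Lemma~\ref{lem:sol}. For the rest, condition on $W$ and on the random bits of the algorithm.

(a) A probe can be answered by reading at most $2l$ labels. For distinct $i,j\in H$, the outputs $(y_i,y_j)$ are thus computed by a decision tree that reads at most $4lN/K^{10}\le\delta N$ labels. Reaching a given leaf is an event about a fixed set of labels. By Proposition~\ref{prop:hide}(c), $(y_i,y_j)$ is independent of the uniform pair $(\sigma_i,\sigma_j)$. The signs $y_i\sigma_i$, $i\in H$, are therefore uniform and pairwise independent. By Chebyshev's inequality, w.h.p.\ $y$ differs from each of $\pm\sigma$ in at least $(1/2-o(1))N/K$ places. Lemma~\ref{lem:sol} concludes.

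(b) Given $W$, each input of the circuit is a constant, a label bit, or its negation. Given also $\sigma_i$ and $\sigma_j$, the label bits are uniform and $\delta N$-wise independent. By Theorem~\ref{thm:bra}, the law of $(y_i,y_j)$ depends on $(\sigma_i,\sigma_j)$ only by $o(1)$, uniformly in $i,j,W$. The same second moment argument applies.

(c) For $i\in H$, each term of $y_i$ is independent of $\sigma_i$ given $W$, so $\E[y_i\sigma_i\mid W]=0$. Hence $\E\|y-\sigma\|^2\ge\E|H|\ge(1-o(1))N/K$. On the other hand $\E\|\tilde\sigma-\sigma\|^2\le(4e^{-K}+o(1))N$. The triangle inequality gives the claim.
\end{proof}

Truncated Poisson degrees are w.h.p.\ all $O(\ln N)$. Part (a) therefore covers any fixed number of parallel BP iterations, started from random messages or from the hint.

\section{A solver above $(2+\eps)\,l_l\ln K$}
\label{sec:alg}

We now return to an arbitrary admissible constraint.

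\begin{theorem}\label{thm:alg}
Let $0<\eps\le1/10$ and $K\ge K_0(\eps)$. For every admissible constraint of arity $K$ and every fixed $l\ge(2+\eps)\,l_l\ln K$, an algorithm running in time polynomial in $N$ finds w.h.p.\ a solution of the planted instance. It does not use the hint.
\end{theorem}

The plan of a rough estimate, a refinement and a local repair goes back to Alon and Kahale \cite{AK}. For the rough estimate we rely on Grothendieck's inequality, as in \cite{GV}, in the following form.

\begin{theorem}[Alon and Naor \cite{AN}]\label{thm:an}
There are an absolute constant $c_0>0$ and a polynomial-time algorithm which, given a matrix $Q$, finds $x,y\in\{\pm1\}^N$ such that $x^TQy$ is at least $c_0$ times its maximum over all such vectors.
\end{theorem}

Write $\theta_x=x\cdot\sigma/N$. A batch of $M'$ constraints has {\it strength} $m'=KM'/(Nl_l)$.

\begin{lemma}\label{lem:rough}
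From a batch of strength $m'\ge(\eps/10)\ln K$ one computes in polynomial time an $x\in\{\pm1\}^N$ which overwhelmingly has $|\theta_x|\ge c_0/2$.
\end{lemma}
\begin{proof}
Note that $M'\ge N$. Let $B$ be the matrix of Lemma~\ref{lem:spec} for the batch, and let $\Pi$ project onto zero-sum vectors. For $x\in\{\pm1\}^N$ we have $\Pi x=\theta_x\sigma+x'$, where $x'$ has mean zero on each sign class and entries in $[-2,2]$. Consider a constraint with occupants $i_p$, pattern $s$ and sum $S=\sum_ps_p$. Its contribution to $x^T\Pi B\Pi y$ is
\[
\theta_x\theta_y(S^2-K)+\sum_p(S-s_p)(\theta_xy'_{i_p}+\theta_yx'_{i_p})+\sum_{p\ne q}x'_{i_p}y'_{i_q}.
\]
Overwhelmingly the sum of $S^2-K$ over the batch is within $K\sqrt{M'N}$ of $M'K(K-1)\lambda$, and then $\sum S^2\le2KM'$. Fix such patterns.

The middle terms are independent and centered, and the squares of their bounds sum to $O(K^2M')$. The last term is centered. It is a product of two sums that are sub-Gaussian with scale $O(\sqrt K)$, plus $O(K)$, so it is sub-exponential with scale $O(K)$. By the Hoeffding and Bernstein inequalities, both totals are $O(K\sqrt{M'N})$ except with probability $e^{-3N}$. A union bound gives, for all $x$ and $y$,
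\[
\frac{x^T\Pi B\Pi y}{M'K(K-1)|\lambda|}=-\theta_x\theta_y+O(1/\sqrt{m'}).
\]
Apply Theorem~\ref{thm:an} to $\Pi B\Pi$.
\end{proof}

\begin{lemma}\label{lem:vote}
Fix $\sigma$ and $x\in\{\pm1\}^N$, and suppose that the means of $x$ on the two sign classes are given. From a fresh batch of strength $m'$ one computes in polynomial time an assignment which overwhelmingly differs from $\sigma$ in at most $(e^{-m'\theta_x^2/2}+K^{-3})N$ places.
\end{lemma}
\begin{proof}
For a random constraint let $T=\sum_{p\ge2}x_{i_p}$. Let $P_\pm$ be its law given $s_1=\pm1$, which can be computed from the two means. For each constraint that contains $i$ exactly once, take the sum $T$ of $x$ over its other slots. Decide $i$ by comparing $\prod P_+(T)$ with $\prod P_-(T)$.

Put $\kappa=1-\sum_T\sqrt{P_+(T)P_-(T)}$. Markov's inequality for the square root of the likelihood ratio bounds the probability of error by
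\[ \big(1-K\kappa/N+O_K(N^{-2})\big)^{M'}=e^{-m'l_l\kappa}+o(1). \]
With $v=\E[s_1\mid T]$ we have
\[
\kappa=\E\big[1-\sqrt{1-v^2}\big]\ge\frac{\E v^2}2\ge\frac{\mathrm{Cov}(s_1,T)^2}{2\,\mathrm{Var}\,T}.
\]
Here $\mathrm{Cov}(s_1,T)=(K-1)\lambda\theta_x$. Distinct terms of $T$ have covariance $\lambda\theta_x^2\le0$, so $\mathrm{Var}\,T\le K-1$. Thus $l_l\kappa\ge\theta_x^2/2$. Replacing one constraint changes at most $2K$ decisions, and bounded differences conclude.
\end{proof}

Let $n_0=K^{-1-\eps/4}N$. For a set $U$ of variables, let $d(U)$ be its total degree, and let $\mathrm{ex}(U)$ be $d(U)$ minus the number of constraints that meet $U$. Call $U$ {\it crowded} if $\mathrm{ex}(U)\ge d(U)/4$. If $U$ is not crowded, more than half of its slots are {\it alone}, meaning that no other slot of their constraint is occupied by $U$. Connectivity refers to the graph in which variables sharing a constraint are adjacent.

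\begin{lemma}\label{lem:crowd}
W.h.p.\ the following hold for all $U$ with $|U|\le21n_0$.
\begin{itemize}
\item[(a)] If $|U|\ge n_0$, then $l|U|/2\le d(U)\le2l|U|$.
\item[(b)] If $d(U)>8\ln N$, and $U$ is connected or has $d(U)\ge8|U|$, then $U$ is not crowded.
\end{itemize}
\end{lemma}
\begin{proof}
Overwhelmingly each sign class has between $0.45\,lN$ and $0.55\,lN$ slots. Given such patterns, (a) fails for a given $U$ with $\Pb_0$-probability $e^{-\Omega(l|U|)}$, and there are $e^{O(|U|\ln K)}$ sets of this size. So (a) holds overwhelmingly. By bounded differences, so does the event that at most $10^{-20}N$ variables have degree below $16$.

Under $\Pb$, condition on patterns and degrees with these properties. Let $n=|U|$ and $d=d(U)\le42\,l\,n_0$. Match the legs of $U$ one at a time. Each lands in a constraint already met with probability at most $q=3Kd/(lN)\le126K^{-\eps/4}$. Thus $\Pr(\mathrm{ex}(U)\ge j)\le2^dq^j$.

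If $d\ge8n$, then
\[
\binom Nn\Pr(U\text{ crowded})\le(9d/n)^n\,2^dq^{d/8}\le(2e^4q^{1/8})^d\le e^{-d}.
\]
The total probability for such sets with $d>8\ln N$ is at most $N^{-7}$.

If $8\ln N<d<8n$, then at least half of $U$ has degree below $16$. There are at most $(2e\,10^{-10}N/n)^n$ such sets. A connected set has $\mathrm{ex}(U)\ge n-1$, which has probability at most $2^{8n}(24n/N)^{n-1}$. The product is at most $Ne^{-2n}$, and its sum over $n>\ln N$ tends to zero.
\end{proof}

\begin{proof}[of Theorem~\ref{thm:alg}]
Split the constraints into three batches in the proportions $\eps/20$, $\eps/20$ and $1-\eps/10$. Apply Lemma~\ref{lem:rough} to the first and Lemma~\ref{lem:vote} to the other two. The class means take polynomially many values. We try them all, since a solution can be verified, and we analyze the correct guess. After the second batch the overlap is $1-o_K(1)$. The third batch has strength at least $(2+0.7\eps)\ln K$, so overwhelmingly it leaves at most $n_0$ errors.

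Now run a local search on the whole instance, extending the flip decoder of \cite{SS}. A move flips a single variable, or a connected set of total degree at most $8\ln N$. It is made whenever it lowers the number of violated constraints. Such a set is specified by one of its variables and by at most $8K\ln N$ decisions to include or exclude a neighbor. There are thus $N^{O(K)}$ possible moves, and at most $M$ moves are made.

Assume the conclusions of Lemma~\ref{lem:crowd}. Initially at most $2l\,n_0$ constraints are violated. An error set with size in $[20n_0,21n_0]$ is not crowded. Since the constraint is locked, each slot that is alone gives a violation, so such a set violates more than $5l\,n_0$ constraints. A move changes at most $8\ln N$ variables, and hence the error set always stays smaller than $20n_0$.

Suppose that a constraint is violated when the search stops. Let $U$ be the connected component of the error set that meets it. If $d(U)\le8\ln N$, flipping $U$ satisfies all constraints that meet $U$ and changes no other. If $d(U)>8\ln N$, then $U$ is not crowded, so some variable of $U$ has more than half of its slots alone. Flipping this variable repairs more constraints than it can break. In both cases a move is available, a contradiction.
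\end{proof}

The threshold is also sharp within the model of Theorem~\ref{thm:hard}(a). Extend the hint by $+1$ on $H_*$, and apply Lemma~\ref{lem:vote} once to the whole instance. This reads only the constraints containing the variable being decided. For $l\ge(2+\eps)l_l\ln K$ it makes w.h.p.\ at most $K^{-1-\eps/4}N$ errors.

\section{Conclusions and perspectives}
\label{sec:end}

For admissible constraints of large arity on the truncated Poisson ensemble, the algorithm asked for in \cite{ZK} exists once $l_l$ is multiplied by $(2+o_K(1))\ln K$. For probing algorithms, bounded-depth circuits and low-degree polynomials, no asymptotically smaller factor works for all such constraints. The example keeps its pair correlations in a smooth envelope and its locked structure at high frequencies. The Kesten--Stigum criterion sees only the envelope.

Three questions remain open. The first is the regular ensemble, where the fixed degrees impose a global relation on the tuning bits and our exact independence argument does not apply as it stands. The second is the size of the effect at moderate arity, since our $K_0(\eps)$ is very large. The third is whether the constraint (\ref{eq:A}) can be proved hard for all polynomial-time algorithms, in the range of Theorem~\ref{thm:hard}, under a standard average-case assumption.

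\begin{thebibliography}{99}
\bibitem{AK} N.~Alon and N.~Kahale, {\it A spectral technique for coloring random 3-colorable graphs}, SIAM J. Comput., 26 (1997).
\bibitem{AN} N.~Alon and A.~Naor, {\it Approximating the cut-norm via Grothendieck's inequality}, SIAM J. Comput., 35 (2006).
\bibitem{AL} B.~Applebaum and S.~Lovett, {\it Algebraic attacks against random local functions and their countermeasures}, SIAM J. Comput., 47 (2018).
\bibitem{BB} R.~Bauerschmidt and T.~Bodineau, {\it A very simple proof of the LSI for high temperature spin systems}, J. Funct. Anal., 276 (2019).
\bibitem{BGMT} S.~Benabbas, K.~Georgiou, A.~Magen and M.~Tulsiani, {\it SDP gaps from pairwise independence}, Theory Comput., 8 (2012).
\bibitem{BL} Y.~Bilu and N.~Linial, {\it Lifts, discrepancy and nearly optimal spectral gap}, Combinatorica, 26 (2006).
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, {\it Concentration Inequalities}, Oxford University Press, 2013.
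\bibitem{Bra} M.~Braverman, {\it Polylogarithmic independence fools $AC^0$ circuits}, J. ACM, 57 (2010).
\bibitem{DD} I.~Daubechies and R.~DeVore, {\it Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order}, Ann. of Math., 158 (2003).
\bibitem{FKS} J.~Friedman, J.~Kahn and E.~Szemer\'edi, {\it On the second eigenvalue in random regular graphs}, STOC 1989.
\bibitem{GP} Y.~Gu and Y.~Polyanskiy, {\it Weak recovery threshold for the hypergraph stochastic block model}, arXiv:2303.14689.
\bibitem{GV} O.~Gu\'edon and R.~Vershynin, {\it Community detection in sparse networks via Grothendieck's inequality}, Probab. Theory Related Fields, 165 (2016).
\bibitem{Gun} C.~S.~G\"unt\"urk, {\it One-bit sigma-delta quantization with exponential accuracy}, Comm. Pure Appl. Math., 56 (2003).
\bibitem{KMOW} P.~Kothari, R.~Mori, R.~O'Donnell and D.~Witmer, {\it Sum of squares lower bounds for refuting any CSP}, STOC 2017.
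\bibitem{Kun} D.~Kunisky, {\it Low coordinate degree algorithms II: Categorical signals and generalized stochastic block models}, arXiv:2412.21155.
\bibitem{LMR} S.~Liu, S.~Mohanty and P.~Raghavendra, {\it On statistical inference when fixed points of belief propagation are unstable}, arXiv:2101.10882.
\bibitem{MW} A.~Montanari and A.~S.~Wein, {\it Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation}, arXiv:2212.06996.
\bibitem{RSZ} F.~Ricci-Tersenghi, G.~Semerjian and L.~Zdeborov\'a, {\it Typology of phase transitions in Bayesian inference problems}, Phys. Rev. E, 99 (2019); arXiv:1806.11013.
\bibitem{RU} T.~Richardson and R.~Urbanke, {\it Modern Coding Theory}, Cambridge University Press, 2008.
\bibitem{ScW} T.~Schramm and A.~S.~Wein, {\it Computational barriers to estimation from low-degree polynomials}, Ann. Statist., 50 (2022).
\bibitem{SS} M.~Sipser and D.~Spielman, {\it Expander codes}, IEEE Trans. Inform. Theory, 42 (1996).
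\bibitem{SoW} Y.~Sohn and A.~S.~Wein, {\it Sharp phase transitions in estimation with low-degree polynomials}, STOC 2025.
\bibitem{SZ} L.~Stephan and Y.~Zhu, {\it Sparse random hypergraphs: Non-backtracking spectra and community detection}, FOCS 2022.
\bibitem{ZK} L.~Zdeborov\'a and F.~Krzakala, {\it Quiet planting in the locked constraint satisfaction problems}, SIAM J. Discrete Math., 25 (2011); arXiv:0902.4185.
\bibitem{ZM} L.~Zdeborov\'a and M.~M\'ezard, {\it Locked constraint satisfaction problems}, Phys. Rev. Lett., 101 (2008); arXiv:0803.2955.
\end{thebibliography}

\end{document}
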